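\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\aggr}{\mathrm{aggr}}
\newcommand{\SUM}{\mathrm{Sum}}
\newcommand{\MAX}{\mathrm{Max}}
\newcommand{\POASUM}{\mathrm{PoA}^{\SUM}}
\newcommand{\POAMAX}{\mathrm{PoA}^{\MAX}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ee}{\vec{e}}
\newcommand{\oo}{\vec{o}}
\newcommand{\yy}{\vec{y}}
\newcommand{\zz}{\vec{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Local Aggregation in Preference Games:\\ The Price of Anarchy of a Given Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a preference game with local aggregation, each agent weighs the distance to her preferred strategy against the distance to an aggregate of her neighbors' strategies. For stubborn agents, Fanelli and Fotakis bounded the price of anarchy in terms of the social impact, the stretch and the boundary. We give a bound that depends on the whole influence matrix, is computed by a linear program, is never larger than theirs, and extends to coarse correlated equilibria. Like their proof, it needs the triangle inequality on the strategy space. For metric distances, we show that it is the exact worst-case price of anarchy of every network when the stretch is $1$. It is also exact for every stretch (measured between equilibria and optima) when each agent has at least two neighbors. Both statements extend to distances that are $\rho$-approximate outside the strategy space, if the self-confidence exceeds $\rho/(1+\rho)$, and this threshold is sharp. We also show that $k$-approval voting games with three or more candidates need not have pure Nash equilibria.
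\end{abstract}

\section{Introduction}\label{sec:intro}

Opinion formation games \cite{BKO15} and discrete preference games \cite{CKO18} describe agents who compromise between a private preference and the choices of their social neighbors. In both, an agent observes each neighbor separately. Fanelli and Fotakis \cite{FF20} proposed \emph{preference games with local aggregation}, where she observes only a summary, such as a mean or a median. They asked how inefficient the resulting equilibria can be.

\medskip\noindent{\bf The Model.}
There is a set $N$ of $n\ge2$ agents, a universe $U$ with a $\rho$-approximate metric $d$, and a strategy space $Z\subseteq U$. Agent $i$ has a preferred strategy $s_i\in U$. The \emph{network} is a row-stochastic matrix $W=(w_{ij})$ with zero diagonal, where $w_{ij}$ is the influence of $j$ on $i$. In a state $\zz\in Z^n$, agent $i$ sees an aggregate $\aggr_i(\zz)\in Z$ of her neighbors' strategies and pays
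\[
 c_i(\zz)=\alpha\, d(s_i,z_i)+(1-\alpha)\,d\big(z_i,\aggr_i(\zz)\big).
\]
Throughout, the agents are \emph{stubborn}, with self-confidence $\alpha\in(1/2,1)$. (For $\alpha=1$, all equilibria are optimal.) The main theorem of \cite{FF20} bounds the price of anarchy for the total cost:
\begin{equation}\label{eq:FF}
 \POASUM\le 1+\frac{1-\alpha}{\alpha}\cdot\frac{\delta\tau}{\beta}.
\end{equation}
Here $\delta=\max_j\sum_i w_{ij}$ is the \emph{social impact}. The \emph{stretch} $\tau$ is a Lipschitz constant of the aggregation, and the \emph{boundary} $\beta$ limits how close a preferred strategy can be to a non-equilibrium strategy (see Section~\ref{sec:model}). The proof of \eqref{eq:FF} uses the exact triangle inequality on $Z$, and we assume it too, unless stated otherwise. Without it, \eqref{eq:FF} can fail (Section~\ref{sec:bounds}).

\medskip\noindent{\bf Motivation.}
The bound \eqref{eq:FF} sees only one column of $W$, and it involves $\beta$, which depends on the equilibria. It also multiplies two effects. An agent may have many followers, and an agent may be held far from her preferred strategy. But an agent is held there only if her neighbors hold her, so whether the two effects can occur together is a property of the network. We determine how they combine.

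\medskip\noindent{\bf Contribution.}
Write $t^+=\max\{t,0\}$ and
\[
 \lambda=\frac{1-\alpha}{\alpha},\qquad \kappa=\frac12\Big(\frac{1}{\rho\lambda}-1\Big).
\]
Thus $\kappa>0$ if and only if $\alpha>\rho/(1+\rho)$. For an exact metric, $1+1/\kappa=1/(2\alpha-1)$. Let $M$ be a nonnegative $n\times n$ matrix and let $\beta\ge0$. If $\kappa>0$ or $\beta>0$, we define
\begin{equation}\label{eq:Phi}
 \Phi_\beta(M)=1+\max_{x\ge0,\;x\ne0}\frac{\sum_i (Mx)_i}{\sum_i g_i(x)},
 \qquad
 g_i(x)=\max\Big\{\frac{\beta}{\lambda}x_i,\ \kappa x_i+\big(x_i-(Mx)_i\big)^+\Big\}.
\end{equation}

In Section~\ref{sec:poa}, we prove that $\POASUM\le\Phi_\beta(\tau W)$, and we extend this to coarse correlated equilibria (Theorem~\ref{thm:upper}). Keeping only the first term of $g_i$ gives back \eqref{eq:FF}. Our main result is that the new bound is attained on each individual network (Theorem~\ref{thm:exact}):
\begin{quote}
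\emph{Let $\kappa>0$. Suppose that $\tau=1$, or that $\tau\ge1$ and every agent has at least two neighbors. Then the largest price of anarchy among games on $W$ with stretch at most $\tau$ is exactly}
\[
 \Phi_0(\tau W)=1+\max_{x\ge0,\;x\neq0}\frac{\|\tau Wx\|_1}{\kappa\|x\|_1+\|(x-\tau Wx)^+\|_1}.
\]
\end{quote}
Here the stretch is measured between equilibria and optimal states, which is one of the two conventions of \cite{FF20}. The other compares equilibria with all states. Under that convention, we prove exactness when $\tau=1$ or $\tau(1-\max_{ij}w_{ij})\ge1$. We leave the exact value open in the remaining cases. If $\kappa\le0$, the price of anarchy is unbounded on every network. We also find the exact value for the maximum cost, for unrestricted games, and for games without aggregation, where it is a cut ratio (Theorem~\ref{thm:cut}).

In Section~\ref{sec:bounds}, we derive explicit bounds. For an exact metric, $\tau=1$ and a strongly connected network with stationary distribution $\pi$,
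\[
 \POASUM\le\max\Big\{\frac1{2\alpha-1},\ \frac{\pi_{\max}}{\pi_{\min}}\Big\}.
\]
On the star with $2\alpha-1=1/n$, the exact value is $n$, whereas \eqref{eq:FF} gives $1+(n-1)^2$. For the median on a line, we replace $\delta\tau$ by the largest number of followers of an agent.

In Section~\ref{sec:voting}, we consider the $k$-approval voting game with $m$ candidates. Fanelli and Fotakis observe that pure equilibria exist for $m=2$, and ask for which $k$ and $m$ they exist in general. We show that existence fails for all $m\ge3$ and $1\le k<m$. For a fixed tie-breaking order, we then bound the cost of coarse correlated equilibria independently of $k$, $m$ and the sizes of the weights.

\medskip\noindent{\bf Other Related Work.}
We know of no earlier improvement of \eqref{eq:FF}. For quadratic opinion formation, Bindel, Kleinberg and Oren \cite{BKO15} reduce the worst case on a given graph to an eigenvalue problem. Chen, Chen and Lu \cite{CCL16} treat directed graphs where agents exert less influence than they receive. Kleer and Sch\"afer \cite{KS19} bound the price of anarchy of clustering games through the maximum subgraph density, and Theorem~\ref{thm:cut} is in the same spirit. The passage from pure to coarse correlated equilibria follows the idea of Roughgarden's smoothness arguments \cite{Rou15}. Lolakapuri et al.\ \cite{LBNPD19} use a directed triangle to rule out equilibria in discrete preference games, and our voting example rests on the same parity obstruction.

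\section{Notation, Definitions and Preliminaries}\label{sec:model}

A symmetric function $d:U\times U\to\reals_{\ge0}$ that vanishes on the diagonal is a \emph{$\rho$-approximate metric}, for $\rho\ge1$, if $d(x,y)\le\rho(d(x,z)+d(z,y))$ for all $x,y,z$. It is \emph{exact} if $\rho=1$. If $w_{ij}>0$, we call $j$ a \emph{neighbor} of $i$, and $i$ a \emph{follower} of $j$. We let $F$ be the largest number of followers of an agent, and $A$ the $0/1$ matrix with $A_{ij}=1$ if and only if $w_{ij}>0$. Aggregation functions are \emph{feasible}: $\aggr_i$ depends only on the strategies of the neighbors of $i$, and it returns $z$ if they all play $z$. A game is \emph{unrestricted} if all $s_i$ lie in $Z$.

\medskip\noindent{\bf Equilibria and Price of Anarchy.}
A random state $\ee$ with finite expected costs is a \emph{coarse correlated equilibrium} if $\Ex\, c_i(\ee)\le\Ex\, c_i([\ee_{-i},z])$ for all $i\in N$ and $z\in Z$. If $\ee$ is deterministic, it is a pure Nash equilibrium, or simply an \emph{equilibrium}. We let $\SUM(\zz)=\sum_ic_i(\zz)$ and $\MAX(\zz)=\max_ic_i(\zz)$. The worst ratios of the value of an equilibrium to the optimal value are $\POASUM$ and $\POAMAX$.

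\medskip\noindent{\bf Sensitivity, Stretch and Boundary.}
From now on, $M$ is a nonnegative matrix with $M_{ij}=0$ whenever $w_{ij}=0$. A pair of states $(\yy,\zz)$ is \emph{$M$-bounded} if
\[
 d\big(\aggr_i(\yy),\aggr_i(\zz)\big)\le\sum_jM_{ij}\,d(y_j,z_j)\qquad\text{for all }i.
\]
We call $M$ a \emph{sensitivity matrix} of a game if every pair formed by an equilibrium and an optimal state is $M$-bounded. It is \emph{global} if all pairs of states are $M$-bounded. The \emph{stretch} is at most $\tau\ge1$ if $\tau W$ is a sensitivity matrix.

A possibly random state $\ee$ has \emph{boundary at least $\beta$} if $d(s_i,z)\ge\beta\,\Ex\, d(e_i,z)$ for all $i\in N$ and $z\in Z$. This always holds for $\beta=0$. The parameter in \eqref{eq:FF} is the largest $\beta$ for which it holds at every equilibrium.

The functions $g_i$ in \eqref{eq:Phi} are continuous and positively homogeneous, and $g_i(x)\ge\max\{\beta/\lambda,\kappa\}x_i$. Hence the maximum in \eqref{eq:Phi} is attained, and
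\begin{equation}\label{eq:column}
 \Phi_\beta(M)\le1+\frac{\max_j\sum_iM_{ij}}{\max\{\beta/\lambda,\kappa\}}.
\end{equation}
Each $g_i$ is a maximum of three linear functions. So maximizing $\sum_i(Mx)_i$ subject to $x\ge0$ and $\sum_ig_i(x)\le1$ is a linear program, and its value is $\Phi_\beta(M)-1$.

\section{Price of Anarchy}\label{sec:poa}

\noindent{\bf The Upper Bound.}
Let $C_s(z,a)=\alpha d(s,z)+(1-\alpha)d(z,a)$. The first lemma says that an agent who moves farther than her aggregate does must pay for the excess.

\begin{lemma}\label{lem:point}
For all $s\in U$ and $e,o,a,a'\in Z$,
\[
 C_s(o,a')+\tfrac12\big[C_s(e,a)-C_s(o,a)\big]\ \ge\ (1-\alpha)\Big[\kappa\, d(e,o)+\big(d(e,o)-d(a,a')\big)^+\Big].
\]
\end{lemma}
\begin{proof}
Let $x=d(e,o)$, $p=d(a,a')$, $\sigma=d(s,o)$ and $r=d(o,a')$. By the triangle inequality on $Z$, the difference $d(o,a)-d(e,a)$ is at most $x$. It is also at most $2d(o,a)-x\le2r+2p-x$. Hence it is at most $x-2(x-p)^++2r$. Moreover, $d(s,e)\ge x/\rho-\sigma$. Therefore,
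\begin{align*}
 C_s(e,a)-C_s(o,a)&\ge\alpha(x/\rho-2\sigma)-(1-\alpha)\big(x-2(x-p)^++2r\big)\\
 &=2(1-\alpha)\big[\kappa x+(x-p)^+\big]-2C_s(o,a'),
\end{align*}
where the equality uses $\alpha/\rho-(1-\alpha)=2(1-\alpha)\kappa$.
\end{proof}

For pure equilibria, \eqref{eq:up} below is essentially \cite[Lemma~3]{FF20}. The improvement comes from \eqref{eq:low}.

\begin{lemma}\label{lem:agent}
Let $\ee$ be a coarse correlated equilibrium with boundary at least $\beta$. Let $\oo$ be a state such that $(\ee,\oo)$ is $M$-bounded almost surely, and put $x_j=\Ex\, d(e_j,o_j)$. Then, for every agent $i$,
\begin{align}
 \Ex\, c_i(\ee)&\le c_i(\oo)+(1-\alpha)(Mx)_i,\label{eq:up}\\
 c_i(\oo)&\ge(1-\alpha)\,g_i(x).\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
The $x_j$ are finite because the expected costs are. Let $a=\aggr_i(\ee)$ and $a'=\aggr_i(\oo)$, so that $\Ex\, d(a,a')\le(Mx)_i$. The deviation to $o_i$ gives
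\[
 \Ex\, C_{s_i}(e_i,a)\le\Ex\, C_{s_i}(o_i,a)\le c_i(\oo)+(1-\alpha)\Ex\, d(a,a'),
\]
which proves \eqref{eq:up}. Now take expectations in Lemma~\ref{lem:point}. The bracket on its left-hand side has nonpositive expectation, and $t\mapsto t^+$ is convex and nondecreasing. Thus
\[
 c_i(\oo)\ge(1-\alpha)\big[\kappa x_i+(x_i-(Mx)_i)^+\big].
\]
Finally, $c_i(\oo)\ge\alpha d(s_i,o_i)\ge\alpha\beta x_i=(1-\alpha)(\beta/\lambda)x_i$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $\kappa>0$ or $\beta>0$. For $\ee$ and $\oo$ as in Lemma~\ref{lem:agent},
\[
 \Ex\,\SUM(\ee)\le\Phi_\beta(M)\,\SUM(\oo).
\]
In particular, a game with stretch $\tau$ and boundary $\beta$ has $\POASUM\le\Phi_\beta(\tau W)$, which is at most the bound \eqref{eq:FF}.
\end{theorem}
\begin{proof}
We have
\begin{align*}
 \Ex\,\SUM(\ee)-\SUM(\oo)&\le(1-\alpha)\sum_i(Mx)_i\\
 &\le(\Phi_\beta(M)-1)(1-\alpha)\sum_ig_i(x)\ \le\ (\Phi_\beta(M)-1)\,\SUM(\oo),
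\end{align*}
where the three steps use \eqref{eq:up}, \eqref{eq:Phi} and \eqref{eq:low}. The comparison with \eqref{eq:FF} follows from \eqref{eq:column}.
\end{proof}

\noindent{\bf Matching Instances.}
We now turn any vector $x\ge0$ into a game where \eqref{eq:up} and \eqref{eq:low} are equalities for all agents at once. Lemma~\ref{lem:pref} supplies the preferred strategies, and Lemma~\ref{lem:aggr} the aggregation functions.

\begin{lemma}\label{lem:pref}
Let $(Z,d)$ be a metric space, $\oo,\ee\in Z^n$ and $x_i=d(o_i,e_i)$. Let $\sigma_i,u_i$ be positive if $x_i>0$ and zero if $x_i=0$, and suppose that $|\sigma_i-u_i|\le x_i\le\rho(\sigma_i+u_i)$. Then $d$ extends to a $\rho$-approximate metric on a set $U=Z\cup\{s_1,\dots,s_n\}$ with
\begin{equation}\label{eq:anchor}
 d(s_i,z)=\min\{\sigma_i+d(o_i,z),\ u_i+d(e_i,z)\}\qquad\text{for all }z\in Z.
\end{equation}
In particular, $d(s_i,o_i)=\sigma_i$ and $d(s_i,e_i)=u_i$. For any aggregation function, each strategy of agent $i$ outside $\{o_i,e_i\}$ is strictly dominated by $o_i$ or by $e_i$.
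\end{lemma}
\begin{proof}
If $x_i=0$, let $s_i=o_i$. Otherwise, let $s_i$ be a new point. View $Z$ as a complete graph with lengths $d$, and join each new $s_i$ to $o_i$ and $e_i$ by edges of lengths $\rho\sigma_i$ and $\rho u_i$. Let $D$ be the shortest-path metric. Since $\rho(\sigma_i+u_i)\ge x_i$, no shortcut is created, and $D=d$ on $Z$.

Define $d$ by \eqref{eq:anchor} between new points and $Z$, and let $d=D$ between new points. Then $D/\rho\le d\le D$ on $U$. Hence $d(y,z)\le D(y,v)+D(v,z)\le\rho(d(y,v)+d(v,z))$ for all $y,v,z\in U$.

If the minimum in \eqref{eq:anchor} is attained at $v\in\{o_i,e_i\}$, then for every $a\in Z$, the triangle inequality gives $C_{s_i}(z,a)\ge C_{s_i}(v,a)+(2\alpha-1)d(v,z)$.
\end{proof}

Let $R_i=\sum_jM_{ij}$. We say that $(W,M)$ is \emph{admissible} if
\begin{itemize}
\item[(a)] $R_i=1$ for all $i$, or
\item[(b)] every agent has at least two neighbors.
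\end{itemize}
It is \emph{strongly admissible} if (a) holds, or if $R_i\ge1+\max_jM_{ij}$ for all $i$. The latter condition implies (b). For $M=\tau W$, it reads $\tau(1-\max_{ij}w_{ij})\ge1$.

\begin{lemma}\label{lem:aggr}
Let $(W,M)$ be admissible, $x\ge0$, $p=Mx$ and $B\ge\max_ix_i$. There are a metric space $Z$, feasible aggregation functions and states $\oo,\ee$ such that, for all $i$,
\[
 \aggr_i(\oo)=o_i,\quad d(o_i,e_i)=x_i,\quad d(o_i,\aggr_i(\ee))=p_i,\quad d(e_i,\aggr_i(\ee))=|x_i-p_i|.
\]
Call a state $\zz$ \emph{near} if $d(z_i,o_i)\le B$ for all $i$. Then every pair of near states is $M$-bounded. If $(W,M)$ is strongly admissible, every pair of states is $M$-bounded.
\end{lemma}
\begin{proof}
In case (a), take $Z=\reals$, $\aggr_i(\zz)=\sum_jM_{ij}z_j$, $\oo=0$ and $\ee=x$.

In case (b), fix $L>B\max\{1,R_1,\dots,R_n\}$. Let $Z$ consist of $n$ segments of length $L$, called \emph{legs}, glued at a common center, with the path metric. Write $[j,t]$ for the point of leg $j$ at distance $t$ from its free end. Put $o_j=[j,0]$ and $e_j=[j,x_j]$. Let $H_i$ be the set of states where each neighbor $j$ of $i$ plays some $[j,t_j]$ with $t_j\le B$. On $H_i$, define
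\begin{equation}\label{eq:local}
 \aggr_i(\zz)=\Big[i,\ \sum_jM_{ij}t_j\Big].
\end{equation}
Outside $H_i$, let $\aggr_i$ copy a fixed neighbor of $i$. Two different neighbors never agree in a state of $H_i$, so $\aggr_i$ is feasible. The four identities and the claim on near states follow from \eqref{eq:local}.

Suppose now that $R_i\ge1+\max_jM_{ij}$. We redefine $\aggr_i$ outside $H_i$ so that it is $1$-Lipschitz for the pseudometric $P(\yy,\zz)=\sum_jM_{ij}d(y_j,z_j)$. Let $K$ consist of $H_i$ and the states $(z,\dots,z)$. Let $f:K\to Z$ equal \eqref{eq:local} on $H_i$, and $z$ at $(z,\dots,z)$.

We first check that $f$ is $1$-Lipschitz. This is clear for two states of $H_i$. It holds for two constant states because $R_i\ge1$. So let $\yy\in H_i$ with $f(\yy)=[i,q]$, and let $z$ lie on leg $\ell$ at distance $h\in[0,L]$ from the center. Then $d(f(\yy),z)\le L-q+h$, while
\[
 \sum_jM_{ij}d(y_j,z)\ge R_iL-q+(R_i-2M_{i\ell})h.
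\]
The second bound minus the first is $(R_i-1)L+(R_i-1-2M_{i\ell})h$. This is nonnegative at $h=0$ and at $h=L$, and hence on $[0,L]$.

We extend $f$ by McShane's formula \cite{McS34}. Let $\varphi_\ell(z)$ be the distance of $z$ from the center, with a plus sign on leg $\ell$ and a minus sign elsewhere. Each $\varphi_\ell$ is $1$-Lipschitz, and $\varphi_\ell+\varphi_{\ell'}\le0$ for $\ell\ne\ell'$. Put
\[
 \psi_\ell(\zz)=\sup_{\yy\in K}\big[\varphi_\ell(f(\yy))-P(\zz,\yy)\big].
\]
Then $\psi_\ell$ is $1$-Lipschitz, is at most $L$, and equals $\varphi_\ell\circ f$ on $K$. For $\ell\neq\ell'$ and $\yy,\yy\,'\in K$,
\[
 \varphi_\ell(f(\yy))+\varphi_{\ell'}(f(\yy\,'))\le\varphi_\ell(f(\yy))-\varphi_\ell(f(\yy\,'))\le P(\zz,\yy)+P(\zz,\yy\,').
\]
Thus $\psi_\ell+\psi_{\ell'}\le0$, and at most one $\psi_\ell(\zz)$ is positive. If one is, let $\aggr_i(\zz)$ be the point of leg $\ell$ at distance $\psi_\ell(\zz)$ from the center. Otherwise, let it be the center. This function extends $f$ and depends only on the neighbors of $i$, so it is feasible.

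If $\aggr_i(\yy)$ and $\aggr_i(\zz)$ lie on a common leg $\ell$, their distance is $|\psi_\ell(\yy)^+-\psi_\ell(\zz)^+|$. Otherwise, it is $\psi_\ell(\yy)+\psi_{\ell'}(\zz)\le\psi_\ell(\yy)-\psi_\ell(\zz)$ for some $\ell\ne\ell'$. In both cases it is at most $P(\yy,\zz)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\kappa>0$, let $(W,M)$ be admissible, and let $\beta\in[0,1]$. There is a game on $W$ with sensitivity matrix $M$, and an equilibrium $\ee$ with boundary at least $\beta$, such that
\[
 \SUM(\ee)=\Phi_\beta(M)\,\min_{\zz}\SUM(\zz)>0.
\]
If $(W,M)$ is strongly admissible, $M$ is global in this game. In particular, the maximum of $\POASUM$ over all games on $W$ with sensitivity matrix $M$ is exactly $\Phi_0(M)$.
\end{theorem}
\begin{proof}
Let $x$ attain the maximum in \eqref{eq:Phi}, and let $p=Mx$. Apply Lemma~\ref{lem:aggr} with $B>\max_ix_i+\lambda\sum_ig_i(x)$. Put
\begin{equation}\label{eq:choice}
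 \sigma_i=\lambda g_i(x),\qquad u_i=\sigma_i+\lambda\big(x_i-2(x_i-p_i)^+\big).
\end{equation}
Both numbers vanish if $x_i=0$. Since $g_i(x)\ge\kappa x_i+(x_i-p_i)^+$ and $0\le(x_i-p_i)^+\le x_i$, we have
\[
 \sigma_i,u_i\ge\lambda\kappa x_i,\qquad |\sigma_i-u_i|\le\lambda x_i\le x_i,\qquad \sigma_i+u_i\ge\lambda(2\kappa+1)x_i=x_i/\rho.
\]
So Lemma~\ref{lem:pref} provides the preferred strategies. Using $x_i-2(x_i-p_i)^++|x_i-p_i|=p_i$, we get
\begin{equation}\label{eq:costs}
 c_i(\oo)=\alpha\sigma_i=(1-\alpha)g_i(x),\qquad
 c_i(\ee)=\alpha u_i+(1-\alpha)|x_i-p_i|=c_i(\oo)+(1-\alpha)p_i.
\end{equation}
The last expression equals $c_i([\ee_{-i},o_i])$. Strategies outside $\{o_i,e_i\}$ are dominated, so $\ee$ is an equilibrium. Its boundary is at least $\beta$, because $\sigma_i\ge\beta x_i$ and $\beta\le1$ give
\[
 d(s_i,z)\ge\min\{\beta x_i+d(o_i,z),\ d(e_i,z)\}\ge\beta\, d(e_i,z).
\]
By \eqref{eq:costs} and the choice of $x$, $\SUM(\ee)=\Phi_\beta(M)\SUM(\oo)>0$.

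It remains to check the sensitivity matrix and the optimality of $\oo$. In any equilibrium, each agent $i$ plays $o_i$ or $e_i$, so all equilibria are near. By \eqref{eq:anchor}, $d(s_i,z)\ge d(o_i,z)-x_i$. Hence, in a state that is not near, some agent pays more than $\alpha(B-\max_ix_i)>\SUM(\oo)$. So optimal states, for either objective, are near, and $M$ is a sensitivity matrix. Finally, for each near state $\zz$, Theorem~\ref{thm:upper} gives $\SUM(\zz)\ge\SUM(\ee)/\Phi_\beta(M)=\SUM(\oo)$. Thus $\oo$ is optimal.
\end{proof}

For $\beta>0$, the theorem concerns the boundary of $\ee$ itself; other equilibria of the game may have a smaller one. Next, we show that the condition $\kappa>0$ is sharp.

\begin{proposition}\label{prop:threshold}
If $1/2<\alpha\le\rho/(1+\rho)$, then $\POASUM$ and $\POAMAX$ are unbounded over the games with stretch $1$ on any given network.
\end{proposition}
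\begin{proof}
Take $Z=\reals$ with the weighted mean, and let $o_i=0$, $e_i=1$, $\sigma_i=\varepsilon>0$ and $u_i=\varepsilon+\lambda$. Lemma~\ref{lem:pref} applies because $1/\rho\le\lambda<1$. In $\ee$, each agent is indifferent between $0$ and $1$, so $\ee$ is an equilibrium. Moreover, $c_i(\ee)/c_i(\oo)=1+\lambda/\varepsilon$ for all $i$.
\end{proof}

\begin{proposition}\label{prop:variants}
Let $\kappa>0$ and $\tau\ge1$, and let $(W,\tau W)$ be admissible. Among games on $W$ with stretch at most $\tau$,
\begin{itemize}
\item[(i)] the maximum of $\POAMAX$ is $1+\tau/\kappa$;
\item[(ii)] the maximum of $\POASUM$ over unrestricted games is $\max\{1,\lambda(1+\delta\tau)\}$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) For an equilibrium $\ee$ and an optimum $\oo$, \eqref{eq:low} gives $(1-\alpha)\kappa x_j\le\MAX(\oo)$ for all $j$. The upper bound then follows from \eqref{eq:up}. For the lower bound, run the construction of Theorem~\ref{thm:exact} with $\beta=0$ and $x=(1,\dots,1)$. Then \eqref{eq:costs} holds with $g_i(x)=\kappa$ and $p_i=\tau$.

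(ii) Each $s_i\in Z$ is strictly dominant, so the only equilibrium is $\ee=(s_1,\dots,s_n)$. For an optimum $\oo$ and $x_i=d(s_i,o_i)$, the triangle inequality gives
\[
 \SUM(\ee)\le(1-\alpha)\sum_i\big[x_i+d(o_i,\aggr_i(\oo))+\tau(Wx)_i\big]\le\max\{1,\lambda(1+\delta\tau)\}\SUM(\oo).
\]
Conversely, apply Lemma~\ref{lem:aggr} with $B=3$, taking for $x$ the indicator of an agent of impact $\delta$, and let $s_i=e_i$. Then $\SUM(\oo)=\alpha$ and $\SUM(\ee)=(1-\alpha)(1+\delta\tau)$. States that are not near cost more than $2\alpha$, so the stretch is at most $\tau$.
\end{proof}

For exact metrics, (i) shows that the bound for the maximum cost in \cite[Theorems~4 and~5]{FF20} is tight. Part (ii) improves the value $1+\lambda\delta\tau$ that \eqref{eq:FF} takes in unrestricted games.

\medskip\noindent{\bf Games without Aggregation.}
Fanelli and Fotakis also apply their analysis to discrete preference games, where the cost is $\bar c_i(\zz)=\sum_jw_{ij}C_{s_i}(z_i,z_j)$. For exact metrics they obtain the bound $\delta/(2\alpha-1)$. We keep the weights normalized and allow $s_i\notin Z$. For $S,T\subseteq N$, let $w(S,T)=\sum_{i\in S,j\in T}w_{ij}$.

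\begin{theorem}\label{thm:cut}
Let $\kappa>0$. On every network $W$, the maximum of $\POASUM$ over games with costs $\bar c_i$ is
\[
 1+\max_{\emptyset\ne T\subseteq N}\frac{w(N,T)}{\kappa|T|+w(T,N\setminus T)}.
\]
It is attained with $|Z|=2$, and the upper bound also holds for coarse correlated equilibria.
\end{theorem}
\begin{proof}
Let $\ee$ be a coarse correlated equilibrium, $\oo$ any state, and $x_j=\Ex\, d(e_j,o_j)$. Repeat the proof of Lemma~\ref{lem:agent} with $a=e_j$ and $a'=o_j$, averaging over $j$ with weights $w_{ij}$. This gives
\[
 \Ex\,\bar c_i(\ee)\le\bar c_i(\oo)+(1-\alpha)(Wx)_i,\qquad
 \bar c_i(\oo)\ge(1-\alpha)\Big[\kappa x_i+\sum_jw_{ij}(x_i-x_j)^+\Big].
\]
We pass to the level sets $T_t=\{i:x_i>t\}$, as in the analysis of densest subgraphs \cite{Cha00}:
\begin{align*}
 \sum_i(Wx)_i&=\int_0^\infty w(N,T_t)\,dt,\\
 \kappa\sum_ix_i+\sum_{i,j}w_{ij}(x_i-x_j)^+&=\int_0^\infty\big[\kappa|T_t|+w(T_t,N\setminus T_t)\big]\,dt.
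\end{align*}
Comparing the integrands proves the upper bound.

For the lower bound, let $x$ be the indicator of a maximizing set. Take $Z=\{0,1\}$, $\oo=0$, $\ee=x$ and $p=Wx$. Choose the preferred strategies by \eqref{eq:choice} and Lemma~\ref{lem:pref}, with $M=W$ and $\beta=0$. For $z\in Z$, we have $\sum_jw_{ij}|z-e_j|=|z-p_i|$. Hence \eqref{eq:costs} holds for $\bar c_i$, the state $\ee$ is an equilibrium, and the ratio is as claimed.
\end{proof}

\section{Bounds for Specific Networks and Distances}\label{sec:bounds}

For exact metrics, \cite[Theorem~5]{FF20} gives $\beta\ge(2\alpha-1)/(2\alpha)$, which turns \eqref{eq:FF} into $1+\delta\tau/\kappa$. Some networks attain this value. For example, let $\tau=1$, let two agents be each other's only neighbor, and give each of them $\delta-1$ further followers with weight $1$. The indicator $x$ of the two agents shows that $\Phi_0(W)=1+\delta/\kappa$. So a better bound must use more information on $W$ than $\delta$.

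\begin{theorem}\label{thm:stationary}
Let $\kappa>0$, and let $W$ be strongly connected, with stationary distribution $\pi$. Then
\[
 1+\frac1\kappa\ \le\ \Phi_0(W)\ \le\ \max\Big\{1+\frac1\kappa,\ \frac{\pi_{\max}}{\pi_{\min}}\Big\}.
\]
\end{theorem}
\begin{proof}
The all-ones vector gives the lower bound. For any $x\ge0$, let $v=x-Wx$. Since $\sum_i\pi_iv_i=0$,
\[
 \sum_i(Wx)_i=\sum_ix_i+\sum_i\Big(\frac{\pi_i}{\pi_{\min}}-1\Big)v_i
 \le\sum_ix_i+\Big(\frac{\pi_{\max}}{\pi_{\min}}-1\Big)\sum_iv_i^+.
\]
Dividing by $\kappa\sum_ix_i+\sum_iv_i^+$ gives the upper bound.
\end{proof}

If $W$ is obtained by normalizing a connected undirected graph, $\pi_{\max}/\pi_{\min}$ is the ratio of the largest to the smallest weighted degree. For the star, both this ratio and $\delta$ equal $n-1$. With an exact metric and $2\alpha-1=1/n$, we have $\kappa=1/(n-1)$, and so $\Phi_0(W)=n$. The matching game for $x=(1,\dots,1)$ has boundary $\lambda\kappa=(2\alpha-1)/(2\alpha)$. On that game, \eqref{eq:FF} evaluates to $1+(n-1)^2$.

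\medskip\noindent{\bf The Median.}
A neighbor of tiny weight can decide a median, and the general estimate of the stretch in \cite[Proposition~6]{FF20} grows with the inverse of the smallest positive weight. Sensitivity matrices avoid this dependence.

\begin{proposition}\label{prop:median}
Let $\kappa>0$, let $Z\subseteq\reals$ carry the usual distance, and let $\aggr_i$ be the smallest weighted median of the neighbors' strategies. Then $\POASUM\le\Phi_0(A)\le1+F/\kappa$.
\end{proposition}
\begin{proof}
As a function on $\reals^n$, the smallest weighted median is monotone and commutes with translations. So it moves by at most the largest displacement of a neighbor, and $A$ is a global sensitivity matrix. Apply Theorem~\ref{thm:upper} and \eqref{eq:column}.
\end{proof}

\noindent{\bf Distances That Are Not Metric on $Z$.}
For the rest of this section, we drop the triangle inequality on $Z$. Then \eqref{eq:FF} can fail. Let $U=Z=\{a,b,c\}$ with the $2$-approximate metric $d(a,b)=1$, $d(a,c)=2$, $d(b,c)=0.01$, and let $\alpha=0.9$. Agents $2$ and $3$ prefer $c$ and are each other's only neighbor. Agent $1$ prefers $a$, and her only neighbor is agent $2$.

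Strategy $a$ is strictly dominant for agent $1$ and strictly dominated for the others. Against $b$ or $c$, agents $2$ and $3$ strictly prefer $c$. So $(a,c,c)$ is the only equilibrium, $\beta=\tau=1$ and $\delta=2$, and the right-hand side of \eqref{eq:FF} is $11/9$. However, $\SUM(a,c,c)/\SUM(a,b,b)=0.2/0.118>11/9$.

For squared metrics, such as $L_2^2$, a variant of our argument still gives a bound that is free of $\beta$. It covers the weighted mean on any convex subset of a Euclidean space. We do not claim that it is tight.

\begin{proposition}\label{prop:square}
Let $d=D^2$ for a metric $D$ on $U$. Suppose that $D(\aggr_i(\yy),\aggr_i(\zz))\le\sum_jw_{ij}D(y_j,z_j)$ for all $i$, $\yy$ and $\zz$. Then every coarse correlated equilibrium $\ee$ and every state $\oo$ satisfy
\[
 \Ex\,\SUM(\ee)\le\Big(1+2\sqrt{1-\alpha}\,\big\|W(I-2(1-\alpha)W)^{-1}\big\|_2\Big)^2\,\SUM(\oo).
\]
\end{proposition}
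\begin{proof}
Let $x_j=(\Ex\, d(e_j,o_j))^{1/2}$ and $v_j=c_j(\oo)^{1/2}$. Fix $i$, and put $\xi=D(e_i,o_i)$, $\sigma=D(s_i,o_i)$, $t=D(o_i,\aggr_i(\ee))$ and $r=D(o_i,\aggr_i(\oo))$. Minkowski's inequality gives $(\Ex\, t^2)^{1/2}\le r+(Wx)_i$. The triangle inequality for $D$ and the deviation to $o_i$ give
\[
 \Ex\big[\alpha(\xi-\sigma)^2+(1-\alpha)(\xi-t)^2\big]\le\Ex\, c_i(\ee)\le\alpha\sigma^2+(1-\alpha)\Ex\, t^2.
\]
Comparing the outer terms yields $\Ex\,\xi^2\le2\Ex[\xi(\alpha\sigma+(1-\alpha)t)]$. By the Cauchy--Schwarz inequality and $\alpha\sigma+(1-\alpha)r\le v_i$, we get $x\le2v+2(1-\alpha)Wx$ coordinatewise. Since $2(1-\alpha)<1$, the matrix $I-2(1-\alpha)W$ has a nonnegative inverse, so $x\le2(I-2(1-\alpha)W)^{-1}v$. The right-hand inequality in the display also gives $(\Ex\, c_i(\ee))^{1/2}\le v_i+\sqrt{1-\alpha}\,(Wx)_i$. Taking Euclidean norms completes the proof.
\end{proof}

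\section{$k$-Approval Voting Game}\label{sec:voting}

In this game, $U=\{u\in[0,1]^m:\sum_\ell u(\ell)=k\}$, $Z=U\cap\{0,1\}^m$, and $d=L_2^2$. Thus $\rho=2$, and $d$ is the Hamming metric on $Z$. The aggregate is the Fr\'echet median, which selects $k$ candidates with the largest entries in $\sum_jw_{ij}z_j$.

\begin{theorem}\label{thm:none}
For all $m\ge3$, $1\le k<m$ and $\alpha\in(1/2,1)$, some $k$-approval voting game with three agents has no pure Nash equilibrium.
\end{theorem}
\begin{proof}
Complementing all coordinates preserves distances and exchanges $k$ with $m-k$. So we may assume that $m-k\ge2$. Index the agents and three of the candidates by the integers modulo $3$, and call $k-1$ other candidates \emph{sure}. The only neighbor of agent $i$ is agent $i-1$. Let $y=(1-\lambda)/(2-\lambda)$, so that
\[
 0<y<1-y<y+\lambda<1.
\]
Let $s_i$ equal $1$ on the sure candidates, $1-y$ on candidate $i$, $y$ on candidate $i-1$, and $0$ elsewhere.

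A best response of agent $i$ selects $k$ largest entries of $s_i+\lambda z_{i-1}$. Sure candidates score at least $1$, and candidate $i$ scores at least $1-y$. Candidate $i-1$ scores less than $1$, and the others score at most $\lambda<1-y$. So, in an equilibrium, agent $i$ approves the sure candidates and exactly one of the candidates $i$ and $i-1$.

If agent $i-1$ approves candidate $i-1$, then so does agent $i$, because $y+\lambda>1-y$. Otherwise agent $i$ approves candidate $i$, because $1-y>y$. Thus agent $i$ approves candidate $i$ if and only if agent $i-1$ does not approve candidate $i-1$. This is impossible on a cycle of length $3$.
\end{proof}

Coarse correlated equilibria always exist, since the game is finite, and Theorem~\ref{thm:upper} applies to them.

\begin{theorem}\label{thm:voting}
Suppose that the median breaks ties by a fixed order of the candidates. Then every coarse correlated equilibrium $\ee$ and every state $\oo$ of a $k$-approval voting game satisfy
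\[
 \Ex\,\SUM(\ee)\le\Big(1+\frac{8\alpha(1-\alpha)F}{(2\alpha-1)^2}\Big)\SUM(\oo).
\]
\end{theorem}
\begin{proof}
Changing one candidate's score changes the top $k$ by at most one exchange, that is, by distance at most $2$. Changing the neighbors' ballots one bit at a time therefore shows that $2A$ is a global sensitivity matrix.

Next, we extend the boundary estimate of \cite[Theorem~6]{FF20} to $\ee$. Fix $i$ and $z\in Z$, and let $\sigma=d(s_i,z)$ and $\xi=d(e_i,z)$. The deviation to $z$ and the triangle inequality on $Z$ give
\[
 \alpha\,\Ex\, d(s_i,e_i)\le\alpha\sigma+(1-\alpha)\Ex\,\xi.
\]
Since $d(s_i,e_i)\ge(\sqrt\xi-\sqrt\sigma)^2$, it follows that
\[
 (2\alpha-1)\Ex\,\xi\le2\alpha\sqrt\sigma\;\Ex\sqrt\xi\le2\alpha\sqrt{\sigma\,\Ex\,\xi}.
\]
Hence $\ee$ has boundary at least $\beta=\big(\frac{2\alpha-1}{2\alpha}\big)^2$. Theorem~\ref{thm:upper} and \eqref{eq:column} give the factor $1+2F\lambda/\beta$, as claimed.
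\end{proof}

For pure equilibria, the estimates of \cite{FF20} give the same expression with $\delta\min\{k,m-k\}/w^{\min}$ in place of $2F$, where $w^{\min}$ is the smallest positive weight.

\end{document}
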